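\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On relative universality, the regression operator,\\ and the choice of kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods for nonlinear sufficient dimension reduction rely on two properties of a reproducing kernel Hilbert space: relative universality and the existence of the regression operator. Li, Jones and Artemiou asked whether the first, in its original form, follows from denseness in $L_2$. We show that it does not. We then characterize the kernels that have these properties when the sufficient predictors belong to the space, as the theory assumes. For every radial kernel with a decreasing spectral density, three conditions are equivalent: all tensor powers of the space are relatively universal for the $\sigma$-fields generated by their members; the regression operator exists in the model $Y=f(X)+\varepsilon$, with normal noise, for every $f$ in the space; and the space is closed under multiplication. When they fail, the regression operator is undefined for generic $f$, whatever the noise distribution. The Laplace and Mat\'ern kernels satisfy the conditions; the Gaussian and inverse multiquadric kernels do not. Behind this dichotomy is a rigidity theorem: if composition with a single continuous, nowhere affine function preserves such a space, then the space is an algebra.
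\end{abstract}

\section{Introduction}

This paper determines which radial kernels can support the regression-operator theory of conditional independence. In that theory \citep{llc,ls,li}, the smallest $\sigma$-field $\cG_{Y|X}$ given which $Y$ and $X$ are independent is assumed to be generated by members of a reproducing kernel Hilbert space (RKHS). Generalized sliced inverse regression (GSIR) then recovers it from the range of the regression operator $R_{XY}$.

Two properties are involved. The first, relative universality, asks that the RKHS contain enough $\cG_{Y|X}$-measurable functions to approximate all the others. Theorem 13.3 of \citet{li} asserted that this follows from denseness in $L_2$. \citet{lja} found a gap in the proof, passed to a weaker notion, and left the assertion as an open problem. The second property is that $R_{XY}$ exists. It is usually treated as a mild smoothness condition on the regression, and it underlies the convergence rates of GSIR in \citet{ls} and \citet{ctl}.

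The open problem has a short negative answer (Theorem \ref{thm:all}). That answer leaves the statistical question untouched, because the $\sigma$-fields it uses are excluded by the theory. Suppose instead that the sufficient predictor does lie in the RKHS, and that the regression is as simple as $Y=f(X)+\varepsilon$. Can we then rely on the two properties? Our main result, Theorem \ref{thm:main}, shows that this depends on one feature of the kernel: whether its RKHS is closed under multiplication. If so, both properties hold for every $f$. If not, relative universality fails in a tensor power, and the regression operator fails to exist for generic $f$, however smooth the noise. The theorem covers all scale mixtures of Gaussian kernels. The Gaussian kernel itself, the default in applications, falls on the wrong side.

Some of the ingredients are known. The existence of $R_{XY}$ amounts to the membership of conditional expectations in the RKHS, and it is known that this can fail \citep{kss,pm}. Sufficient conditions for a translation-invariant space to be an algebra are classical; see \citet{fei} and, for kernels, \citet{gm}. \citet{brs} give sufficient conditions for composition to preserve spaces with subexponential weights. Other limitations of RKHSs are studied by \citet{ss} and \citet{ko}.

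The new part of Theorem \ref{thm:main} is the necessity of the algebra property. Its closest predecessor known to us is the theorem of \citet{dk} that a \emph{uniformly closed} space of continuous functions, containing the constants and preserved by a continuous non-affine function, is an algebra. Their argument obtains $f^2$ as a uniform limit. For a universal RKHS this says nothing, and we need an exact formula. We get one by writing $f$ as a linear function of a map into a sphere whose coordinates lie in the RKHS.

Section \ref{sec:ru} settles the open problem. Section \ref{sec:reg} introduces the kernels and models, and proves that the algebra property is sufficient. Section \ref{sec:main} proves that it is necessary and draws the consequences. Section \ref{sec:sharp} examines two natural strengthenings, one of which is the Fisher consistency theorem of \citet{lja}. Section \ref{sec:con} concludes.

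\section{Relative universality}\label{sec:ru}

\subsection{The definitions of Li and of Li, Jones and Artemiou}

Let $\cH_X$ be a Hilbert space continuously embedded in $L_2(P_X)$. For a sub-$\sigma$-field $\cG$ of $\sigma(X)$, write $(\cH_X)_\cG$ and $L_2(P_X)_\cG$ for the members $f$ of these spaces such that $f(X)$ is $\cG$-measurable, up to null sets. The covariance operator $\Sigma_{XX}$ is defined by $\langle f,\Sigma_{XX}h\rangle=\cov[f(X),h(X)]$. The next definition is due to \citet{li}; the name is from \citet{lja}.

\begin{definition}
$\cH_X$ is \emph{strongly relatively universal} for $\cG$ if $(\cH_X)_\cG+\R$ is dense in $L_2(P_X)_\cG$.
\end{definition}

The relaxed notion of \citet{lja} allows approximation by functions with $E\var[f(X)|\cG]<\epsilon$. By their Theorem 1 every dense space has that property, so it cannot distinguish between universal kernels. We work with the strong notion throughout.

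\subsection{Arbitrary $\sigma$-fields}

\begin{theorem}\label{thm:all}
$\cH_X$ is strongly relatively universal for every sub-$\sigma$-field of $\sigma(X)$ if and only if $\cH_X+\R\supseteq L_\infty(P_X)$. This never happens when $P_X$ is nonatomic and $\Sigma_{XX}$ is compact.
\end{theorem}

\begin{proof}
Sufficiency holds because the bounded members of $L_2(P_X)_\cG$ are dense in it. Conversely, taking $\cG$ to be generated by one event, we see that $\cH_X+\R$ contains every indicator. We now follow an argument of \citet{see}. Let $V=(\cH_X\cap L_\infty)\times\R$, with the complete norm $\|h\|_{\cH_X}+\|h\|_\infty+|c|$, and define $J:V\to L_\infty$ by $J(h,c)=h+c$. The set $\{\mu\in L_\infty^*:\|J^*\mu\|\le1\}$ is bounded on each indicator. By the Nikod\'ym--Grothendieck theorem, a setwise bounded family of bounded finitely additive measures on a $\sigma$-field is bounded in total variation \citep[Section I.3]{du}. Hence $J^*$ is bounded below, and $J$ is onto.

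If $P_X$ is nonatomic, there are independent symmetric signs $r_j(X)$. By the open mapping theorem, $r_j=h_j+c_j$ with $(h_j)$ bounded in $\cH_X$. Since $\langle h_j-h_k,\Sigma_{XX}(h_j-h_k)\rangle=2$ for $j\ne k$, the operator $\Sigma_{XX}$ is not compact.
\end{proof}

The covariance operator of a bounded kernel is compact. So, for a nonatomic predictor, every bounded universal kernel is a counterexample to the assertion of \citet{li}. Dimension reduction needs less than that assertion, however. By Assumption 2 of \citet{lja}, the central $\sigma$-field is of the following kind.

\begin{definition}
A $\sigma$-field is \emph{internal} to $\cH_X$ if it equals $\sigma\{f(X):f\in\cA\}$ for some $\cA\subseteq\cH_X$.
\end{definition}

\section{Radial kernels and the regression operator}\label{sec:reg}

\subsection{Background and notation}

From now on $X$ takes values in $\R^p$.

\begin{assumption}\label{as:kernel}
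The kernel is $\kappa(x,x')=\int e^{i\xi\T(x-x')}\rho(\xi)\,d\xi$, where $\rho$ is a symmetric, strictly positive probability density. There is a constant $C_0$ such that
\[
\rho(\xi)\le C_0^2\,\rho(\eta)\qquad\text{whenever } 0<|\eta|\le|\xi|.
\]
\end{assumption}

This holds, with $C_0=1$, for every scale mixture of Gaussian kernels. By \citet{sch}, these are the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension.

The RKHS $\cH_0$ of $\kappa$ consists of the real functions
\[
f(x)=\int e^{i\xi\T x}\hat f(\xi)\,d\xi
\qquad\text{with}\qquad
\|f\|^2=\int|\hat f|^2/\rho<\infty .
\]
Allowing complex functions gives the complexification, in which $\|u\|^2=\|\re u\|^2+\|\im u\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:wiener}
\|f\|_\infty\le\|\hat f\|_{L_1}\le\|f\|,
\end{equation}
so the members of $\cH_0$ are continuous and vanish at infinity. The space $\cH_0$ is dense in $L_2(P_X)$ for every $P_X$ \citep{sfl}.

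Since the theory works modulo constants, we adjoin them: $\cH=\R\oplus\cH_0$ is the RKHS of $1+\kappa$. Translations are isometries of $\cH$. The tensor power $\cH^{\otimes m}$ is the RKHS of the product kernel $\prod_{j=1}^m[1+\kappa(x_j,x_j')]$, for a predictor made of $m$ blocks. Weak compactness of balls gives a fact that we use repeatedly:
\begin{equation}\label{eq:fatou}
\text{if $\|f_n\|\le M$ and $f_n\to f$ pointwise, then $f\in\cH$ and $\|f\|\le M$.}
\end{equation}

We call $\cH$ an \emph{algebra} if it is closed under pointwise multiplication; equivalently, if $\cH_0$ is. The closed graph theorem and the uniform boundedness principle then give a constant $A\ge1$ such that $\|fh\|\le A\|f\|\|h\|$, for complex as well as real $f$ and $h$.

\subsection{The regression operator}

By a \emph{response kernel} we mean a bounded continuous kernel on the Polish space in which $Y$ takes values, whose RKHS $\cH_Y$ is characteristic. That is, the integrals of the members of $\cH_Y$ determine a probability distribution.

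Define $\Sigma_{XY}:\cH_Y\to\cH$ by $\langle h,\Sigma_{XY}g\rangle=\cov[h(X),g(Y)]$. We say that the regression operator \emph{exists} if $\ran\Sigma_{XY}\subseteq\ran\Sigma_{XX}$. In that case $R_{XY}g$ is the solution of $\Sigma_{XX}h=\Sigma_{XY}g$ that is orthogonal to $\ker\Sigma_{XX}$. Using $\cH_0$ in place of $\cH$ gives the same operator. The next lemma is known \citep{kss}.

\begin{lemma}\label{lem:range}
$R_{XY}$ exists if and only if, for each $g\in\cH_Y$, there is $h\in\cH$ with $E[g(Y)|X]=h(X)$ almost surely. Then $R_{XY}g$ is the projection of $h$ onto $(\ker\Sigma_{XX})^\perp$.
\end{lemma}

\begin{proof}
The equation $\Sigma_{XX}h=\Sigma_{XY}g$ says that $h(X)-E[g(Y)|X]$ is uncorrelated with every member of $\cH$. By denseness, this means that it is constant.
\end{proof}

We consider regressions with a single sufficient predictor $f\in\cH$.

\begin{definition}
A \emph{link} is a weakly continuous family $(K_u)_{u\in\R}$ of distributions for $Y$. It defines the models $Y|X\sim K_{f(X)}$, $f\in\cH$. A link, or a real function, is \emph{nowhere affine} if it is not an affine function of $u$ on any open interval.
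\end{definition}

Every additive-noise model $Y=f(X)+\varepsilon$, with $\varepsilon$ independent of $X$, has a nowhere affine link: for small $t\neq0$, the function $e^{iut}Ee^{it\varepsilon}$ is not affine in $u$ on any interval. The logistic and probit links are also nowhere affine.

\subsection{What an algebra provides}

The two propositions below hold for every distribution of the predictor.

\begin{proposition}\label{prop:ru}
If $\cH$ is an algebra, then for every $m\ge1$ the space $\cH^{\otimes m}$ is strongly relatively universal for all its internal $\sigma$-fields.
\end{proposition}

\begin{proof}
We first show by induction that $\cH^{\otimes m}$ is an algebra. Suppose $\cE=\cH^{\otimes(m-1)}$ is one, with constant $A'$. A member of $\cH\otimes\cE$ has the form $F(x)=F_0+\int e^{i\xi\T x}\hat F(\xi)\,d\xi$, where $F_0$ and $\hat F(\xi)$ lie in the complexification of $\cE$, and $\|F\|^2=\|F_0\|_\cE^2+\int\|\hat F\|_\cE^2/\rho$. The scalar function
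\[
F^\sharp(x)=\|F_0\|_\cE+\int e^{i\xi\T x}\|\hat F(\xi)\|_\cE\,d\xi
\]
belongs to $\cH$ and has the same norm as $F$. The constant term and the Fourier density of a product $FG$ are bounded in norm by $A'$ times those of $F^\sharp G^\sharp$. Hence $\|FG\|\le A'A\|F\|\|G\|$.

Now let $\cG$ be generated by $\cA\subseteq\cH^{\otimes m}$. The polynomials in members of $\cA$ belong to $\cH^{\otimes m}$. They form an algebra of bounded functions that contains the constants and generates $\cG$. By the functional monotone class theorem they are dense among the square-integrable $\cG$-measurable functions.
\end{proof}

\begin{proposition}\label{prop:reg}
Suppose $\cH$ is an algebra. Let $Y=f(X)+\varepsilon$, where $f=(f_1,\dots,f_d)\in\cH^d$ and $\varepsilon\sim N(0,I_d)$ is independent of $X$. Then, for every response kernel:
\begin{enumerate}
\item $R_{XY}$ exists and is compact;
\item $\cG_{Y|X}=\sigma(f(X))$, and $\ran R_{XY}+\R$ is dense in $L_2(P_X)_{\cG_{Y|X}}$.
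\end{enumerate}
\end{proposition}

\begin{proof}
1. We have $E[g(Y)|X]=\phi_g(f(X))$, where $\phi_g(u)=Eg(u+\varepsilon)$. This function is entire and satisfies $|\phi_g(u)|\le\|g\|_\infty e^{|\im u|^2/2}$. Its Taylor coefficients $a_\nu(g)$ are linear in $g$. By Cauchy's estimates, $|a_\nu(g)|\le C_r\|g\|r^{-|\nu|}$ for every $r>0$. Also $\|f^\nu\|\le(A\max_j\|f_j\|)^{|\nu|}$. Thus $g\mapsto\sum_\nu a_\nu(g)f^\nu$ is a norm-convergent series of operators of rank at most one from $\cH_Y$ to $\cH$. Now apply Lemma \ref{lem:range}.

2. Suppose $\psi(f(X))$ is square-integrable, has mean zero, and is uncorrelated with every $g(Y)$. Let $\mu$ be the law of $f(X)$. The signed measure $(\psi\mu)*N(0,I_d)$ has total mass zero and annihilates $\cH_Y$, so it is zero. Taking Fourier transforms gives $\psi\mu=0$. Hence $\ran R_{XY}+\R$ is dense in $L_2(P_X)_{\sigma(f(X))}$. Finally, $\sigma(f(X))$ is sufficient. Every sufficient $\sigma$-field makes all the $E[g(Y)|X]$ measurable, and therefore contains $\sigma(f(X))$.
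\end{proof}

\section{Necessity of the algebra property}\label{sec:main}

\subsection{Maps into a sphere}

In the following lemma $\cH$ need not be an algebra. The squares $v_j^2$ may all lie outside $\cH$.

\begin{lemma}\label{lem:sphere}
Under Assumption \ref{as:kernel} there is an integer $q$, depending only on $p$, with the following property. Every $f\in\cH_0$ is a linear combination of functions $v_1,\dots,v_q\in\cH$ such that
\[
v_1(x)^2+\dots+v_q(x)^2=1\qquad\text{for all }x\in\R^p .
\]
\end{lemma}

\begin{proof}
Partition the half-space $\{\xi_1>0\}$ into Borel cones $\Gamma_1,\dots,\Gamma_N$, each meeting the unit sphere in a set of diameter at most $1$. Let $\xi=r\theta$ and $\eta=s\theta'$ lie in the same cone, with $r\ge s$ and $|\theta|=|\theta'|=1$. Then
\[
|\xi-\eta|\le(r-s)+s|\theta-\theta'|\le r .
\]
With $w=\rho^{-1/2}$, Assumption \ref{as:kernel} therefore gives
\begin{equation}\label{eq:cone}
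w(\xi-\eta)\le C_0[w(\xi)+w(\eta)]\qquad\text{for distinct }\xi,\eta\in\Gamma_k .
\end{equation}

Let $u,u'$ be complex members of $\cH_0$ whose Fourier densities vanish outside the same cone $\Gamma_k$. The Fourier density of $u\overline{u'}$ at $\zeta$ is $\int\hat u(\zeta+\eta)\overline{\hat u'(\eta)}\,d\eta$. By \eqref{eq:cone}, Young's inequality and \eqref{eq:wiener},
\begin{equation}\label{eq:bar}
\|u\overline{u'}\|\le C_0\bigl(\|u\|\,\|\hat u'\|_{L_1}+\|\hat u\|_{L_1}\|u'\|\bigr)\le2C_0\|u\|\,\|u'\|.
\end{equation}

Let $P_k$ restrict the Fourier density to $\Gamma_k$. Every real $h\in\cH_0$ satisfies
\begin{equation}\label{eq:real}
h=2\re\sum_{k=1}^NP_kh .
\end{equation}
By \eqref{eq:bar}, the formula
\[
B(h,h')=\re\sum_{k=1}^NP_kh\,\overline{P_kh'}
\]
defines a symmetric bilinear map from $\cH_0\times\cH_0$ to $\cH_0$, with $\|B(h,h')\|\le b\|h\|\|h'\|$ for some $b>0$.

After rescaling, we may assume $\|f\|\le1/(4b)$. The map $h\mapsto-B(h,h)-B(f,f)$ sends the closed ball of radius $1/(4b)$ in $\cH_0$ into itself, and has Lipschitz constant at most $1/2$ there. Let $h$ be its fixed point. By \eqref{eq:real},
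\[
\sum_{k=1}^N|1+P_kh|^2+\sum_{k=1}^N|P_kf|^2=N+h+B(h,h)+B(f,f)=N .
\]
Take $q=4N$, and let the $v_j$ be the real and imaginary parts of $(1+P_kh)/\sqrt N$ and $P_kf/\sqrt N$. By \eqref{eq:real}, $f$ lies in their span.
\end{proof}

When $p=1$ there is one cone, and the construction is a Wiener--Hopf factorization of $1-|P_1f|^2$. The next lemma turns a map into a sphere into an exact formula for products.

\begin{lemma}\label{lem:extract}
Let $v=(v_1,\dots,v_q)\in\cH^q$ satisfy $|v(x)|=1$ for all $x$. Let $\phi$ be continuous on $(-2\delta,2\delta)$ and not affine on $(-\delta,\delta)$. Suppose that the functions
\[
x\mapsto\phi(t+z\T v(x)),\qquad |t|<\delta,\quad z\in\R^q,\quad |z|<\delta,
\]
form a bounded subset of $\cH$. Then $v_jv_k\in\cH$ for all $j,k$.
\end{lemma}

\begin{proof}
Since $\phi$ is not affine, there is $\alpha\in C_c^\infty(-\delta,\delta)$ with $\int\alpha''\phi\ne0$. The function $\Psi(u)=\int\alpha(t)\phi(t+u)\,dt$ is smooth on $(-\delta,\delta)$, and $\Psi''(0)\neq0$. Choose $\delta'<\delta$ such that $\Psi''$ has no zero in $[-\delta',\delta']$. Let $\omega$ be a smooth, rotation-invariant probability density on $\R^q$, supported in $\{|z|\le\delta'\}$. Integrating by parts twice,
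\begin{equation}\label{eq:exact}
\iint\alpha(t)\,\partial_j\partial_k\omega(z)\,\phi(t+z\T v(x))\,dt\,dz
=v_j(x)v_k(x)\int\omega(z)\Psi''(z\T v(x))\,dz .
\end{equation}
Because $v(x)$ is a unit vector, the last integral equals $\int\omega(z)\Psi''(z_1)\,dz$. This is a nonzero number that does not depend on $x$. The left side of \eqref{eq:exact} is the pointwise limit of its Riemann sums, which are bounded in $\cH$. By \eqref{eq:fatou} it belongs to $\cH$.
\end{proof}

\subsection{The main theorem}

Recall that a subset of $\cH$ is \emph{meagre} if it is a countable union of nowhere dense sets. A property holds for \emph{generic} $f$ if it holds outside a meagre set.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:kernel} holds and that $X$ has a positive density on $\R^p$. The following statements are equivalent.
\begin{enumerate}
\item $\cH$ is an algebra.
\item For every $m\ge1$, the space $\cH^{\otimes m}\subseteq L_2(P_X^{\otimes m})$ is strongly relatively universal for all its internal $\sigma$-fields.
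\item In the model $Y=f(X)+\varepsilon$ with independent standard normal noise, $R_{XY}$ exists and is compact for every $f\in\cH$ and every response kernel.
\item For some nowhere affine link and some response kernel, the set of $f\in\cH$ for which $R_{XY}$ exists is not meagre.
\item For some continuous, nowhere affine $\phi:\R\to\R$, the set of $f\in\cH$ with $\phi\circ f\in\cH$ is not meagre.
\end{enumerate}
If they fail, then statement 2 fails for a $\sigma$-field generated by one function, with $m$ depending only on $p$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:ru} and \ref{prop:reg} show that 1 implies 2 and 3. Clearly 3 implies 4, and 1 implies 5 with $\phi(u)=u^2$. It remains to deduce 1 from each of 4, 5 and 2.

Take any member of $\cH_0$, and let $v=(v_1,\dots,v_q)$ be the map that Lemma \ref{lem:sphere} assigns to it. In each case we verify the hypothesis of Lemma \ref{lem:extract} for $v$. The square of the chosen member then lies in $\cH$, and polarization gives statement 1.

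\medskip\noindent\emph{4 or 5 implies 1.} Under 5, let $\Phi=\{\phi\}$. Under 4, let $\Phi$ consist of the continuous functions $\phi_g(u)=\int g\,dK_u$ with $\|g\|_{\cH_Y}\le1$. In both cases, on each open interval some member of $\Phi$ is not affine. Under 4 this holds because $\cH_Y$ is characteristic: if all the $\phi_g$ were affine on an interval, the link would be affine there. Define
\[
M(f)=\sup_{\phi\in\Phi}\|\phi\circ f\|,
\]
where a function outside $\cH$ has infinite norm. Then $M$ is finite on a non-meagre set. Indeed, under 4, suppose $R_{XY}$ exists. Lemma \ref{lem:range}, continuity and the positivity of the density give $\phi_g\circ f\in\cH$ for every $g$. The map $g\mapsto\phi_g\circ f$ is then bounded by the closed graph theorem.

By \eqref{eq:fatou}, each set $\{M\le L\}$ is closed in $\cH$, even under pointwise limits of sequences. So one of them contains a closed ball, of radius $r>0$ and center $c+f_0$, with $c\in\R$ and $f_0\in\cH_0$. The function $M$ is invariant under translations. Thus, for $\|h\|\le r$ and $a\in\R^p$,
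\[
M\bigl(c+f_0(\cdot+a)+h\bigr)=M\bigl(c+f_0+h(\cdot-a)\bigr)\le L .
\]
Let $|a|\to\infty$. Since $f_0$ vanishes at infinity, we obtain
\[
M(c+h)\le L\qquad\text{for all }h\in\cH\text{ with }\|h\|\le r .
\]
Choose $\delta$ so small that $\|t+z\T v\|\le r$ whenever $|t|,|z|<\delta$. Choose $\phi\in\Phi$ that is not affine on $(c-\delta,c+\delta)$. Lemma \ref{lem:extract} applies to $\phi(c+\cdot)$.

\medskip\noindent\emph{2 implies 1.} Let $m=q+2$, and denote the blocks by $x,y_0,y_1,\dots,y_q$. Since $\rho$ is bounded below on bounded sets, $\cH$ contains a smooth band-limited function $e$ with $e(0)=0$ and $\nabla e(0)\ne0$. Put
\[
F=e(y_0)+\sum_{j=1}^qe(y_j)v_j(x)\in\cH^{\otimes m}.
\]
For small $\delta$, some neighborhood of $0$ in $\R^p$ has smooth product coordinates, the first of which is $e$ and ranges over $(-3\delta,3\delta)$. Use these coordinates for each $y_j$. Write $t=e(y_0)$ and $z_j=e(y_j)$, and let $s$ collect the remaining coordinates. Then $F=t+z\T v(x)$.

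Let $G\in\cH^{\otimes m}$ be measurable with respect to $\sigma(F)$, so that $G=\phi(F)$ almost everywhere for some Borel function $\phi$. The substitution $t=u-z\T v(x)$ preserves Lebesgue measure. Hence the continuous function
\[
G\bigl(x,\,u-z\T v(x),\,z,\,s\bigr),\qquad |u|<2\delta,\quad|z|<\delta,
\]
equals $\phi(u)$ almost everywhere, and therefore depends on $u$ alone. We may thus take $\phi$ continuous on $(-2\delta,2\delta)$, with
\begin{equation}\label{eq:section}
G(x,t,z,s)=\phi(t+z\T v(x))\qquad\text{for all $x,s$ and all }|t|,|z|<\delta .
\end{equation}
As a function of $x$, the left side belongs to $\cH$ and has norm at most $2^{(m-1)/2}\|G\|$.

Suppose that, for every such $G$, the function $\phi$ is affine on $(-\delta,\delta)$. Then every such $G$ is an affine function of $F$ on the open set where $|t|,|z|<\delta/2$. The same holds almost everywhere on that set for any $L_2$-limit of such functions. It does not hold for $F^2$, which contradicts statement 2. So some $\phi$ in \eqref{eq:section} is not affine on $(-\delta,\delta)$, and Lemma \ref{lem:extract} applies.
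\end{proof}

\subsection{Standard kernels}

Two familiar tests decide the algebra property in the usual examples. Put
\[
\Lambda(y)=\int e^{2y\T\xi}\rho(\xi)\,d\xi,\qquad y\in\R^p .
\]

\begin{lemma}\label{lem:tests}
If $\rho*\rho\le C\rho$ for some $C$, then $\cH$ is an algebra. If $\cH$ is an algebra, then $\Lambda$ is bounded on the set where it is finite.
\end{lemma}

\begin{proof}
The first claim follows by integrating the Cauchy--Schwarz inequality
\[
|\hat f*\hat h|^2\le(\rho*\rho)\,\bigl[(|\hat f|^2/\rho)*(|\hat h|^2/\rho)\bigr]
\]
against $1/\rho$. For the second, suppose $\Lambda(y)<\infty$. Then $\ell(f)=\int e^{y\T\xi}\hat f(\xi)\,d\xi$ is a multiplicative functional on the complexification of $\cH_0$, of norm $\Lambda(y)^{1/2}$. From $|\ell(f)|^2=|\ell(f^2)|\le A\|\ell\|\|f\|^2$ we get $\|\ell\|\le A$.
\end{proof}

\begin{corollary}\label{cor:kernels}
The statements of Theorem \ref{thm:main} hold for the Laplace kernel and all Mat\'ern kernels. They fail for the Gaussian kernel $\exp(-|x-x'|^2/2)$ and for the inverse multiquadric kernels $(1+|x-x'|^2)^{-\beta}$, $\beta>0$. If
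\[
\rho(\xi)\asymp(1+|\xi|)^{-a}\exp(-b|\xi|^\gamma),\qquad a\in\R,\quad b,\gamma>0,
\]
they hold if and only if $\gamma<1$, or $\gamma=1$ and $a>(p+1)/2$.
\end{corollary}

\begin{proof}
The Gaussian kernel has $\Lambda(y)=e^{2|y|^2}$. The inverse multiquadric has $\Lambda(y)=(1-4|y|^2)^{-\beta}$ for $|y|<1/2$. When $\gamma>1$, the function $\Lambda$ is finite everywhere and unbounded. These cases fail the second test.

For the first test, symmetry allows us to restrict the integral defining $(\rho*\rho)(\xi)$ to the region $|\eta|\le|\xi-\eta|$, on which $|\xi-\eta|\ge|\xi|/2$. It suffices to bound the integral of $Q=\rho(\xi-\eta)/\rho(\xi)$ against $\rho(\eta)\,d\eta$ over this region. The Laplace and Mat\'ern densities are comparable to a power of $1+|\xi|$, so $Q$ is bounded. If $\gamma<1$, concavity gives $|\xi|^\gamma\le|\xi-\eta|^\gamma+\gamma|\eta|^\gamma$. Hence $Q\le C(1+|\eta|)^{|a|}\exp(b\gamma|\eta|^\gamma)$, which is integrable against $\rho$.

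Let $\gamma=1$. For a unit vector $\theta$, polar coordinates show that $\Lambda(b\theta/2)$ is finite, uniformly in $\theta$, exactly when $\int_1^\infty r^{(p-1)/2-a}\,dr<\infty$. If $a>(p+1)/2$, take $\theta=\xi/|\xi|$. The inequality $|\xi-\eta|\ge|\xi|-\theta\T\eta$ gives $Q\le Ce^{b\theta\T\eta}$, and the first test applies. If $a\le(p+1)/2$, Fatou's lemma shows that $\Lambda$ is unbounded on $\{|y|<b/2\}$.
\end{proof}

A change of bandwidth does not affect the algebra property. For the four named families, the classification in the normal-noise model is also valid whenever the support of $X$ has an interior point. Indeed, Proposition \ref{prop:reg} holds for every $P_X$. For the Gaussian and inverse multiquadric kernels, $\phi_g\circ f$ and the members of $\cH$ are real analytic, so agreement on an open set is agreement everywhere.

\subsection{Consequences for GSIR}

Given an independent sample of size $n$, GSIR uses the sample covariance operators to form
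\[
\hat R_n=(\hat\Sigma_{XX}+\lambda_nI)^{-1}\hat\Sigma_{XY},\qquad 0<\lambda_n\to0 .
\]
In the version of \citet{ls}, the first estimated predictor $\hat h_n$ is a leading unit eigenfunction of $\hat R_n\hat R_n^*$.

\begin{corollary}\label{cor:gsir}
Under the hypotheses of Theorem \ref{thm:main}, consider the model of statement 3 with a fixed response kernel.
\begin{enumerate}
\item If $\cH$ is an algebra and $\sqrt n\,\lambda_n\to\infty$, then $\|\hat R_n-R_{XY}\|\to0$ in probability, for every $f\in\cH$.
\item If $\cH$ is not an algebra, then for generic $f$ and every sequence $\lambda_n\to0$, almost surely $\|\hat R_n\|\to\infty$ and $\langle\hat h_n,\Sigma_{XX}\hat h_n\rangle\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since the kernels are bounded, the sample covariance operators converge in Hilbert--Schmidt norm, almost surely and at the rate $O_P(n^{-1/2})$.

1. We use the standard decomposition
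\[
\hat R_n-R_{XY}=(\hat\Sigma_{XX}+\lambda_nI)^{-1}(\hat\Sigma_{XY}-\hat\Sigma_{XX}R_{XY})-\lambda_n(\hat\Sigma_{XX}+\lambda_nI)^{-1}R_{XY}.
\]
The first term is $O_P(n^{-1/2}\lambda_n^{-1})$. So is the effect of replacing $\hat\Sigma_{XX}$ by $\Sigma_{XX}$ in the second. The contractions $\lambda_n(\Sigma_{XX}+\lambda_nI)^{-1}$ tend strongly to zero on $(\ker\Sigma_{XX})^\perp$. As $R_{XY}$ is compact, their products with $R_{XY}$ tend to zero in norm.

2. For generic $f$, the operator $R_{XY}$ does not exist. Work on the event where the sample covariance operators converge. If $\|\hat R_n\|$ had a bounded subsequence, then for each $g$ a weak limit point $h$ of $\hat R_ng$ would solve $\Sigma_{XX}h=\Sigma_{XY}g$. Hence $\|\hat R_n\|\to\infty$. Write $\hat R_n\hat g_n=\|\hat R_n\|\hat h_n$ with $\|\hat g_n\|=1$. Then $(\hat\Sigma_{XX}+\lambda_nI)\hat h_n=\hat\Sigma_{XY}\hat g_n/\|\hat R_n\|\to0$, and so $\Sigma_{XX}\hat h_n\to0$.
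\end{proof}

In the second case the variance of the estimated predictor tends to zero, so it cannot converge to a sufficient predictor in the sense of the existing theory. A rescaled version may still be informative; the corollary does not address that.

\section{Two possible strengthenings}\label{sec:sharp}

\subsection{Relative universality without tensor powers}

It is natural to ask whether $m=1$ suffices in statement 2. For the standard kernels in dimension at least two, it does.

\begin{proposition}\label{prop:plain}
Let $p\ge2$, let $X$ have a positive density, and let $\kappa$ be a Gaussian or inverse multiquadric kernel. There is a nonzero $f\in\cH_0$ such that the only $\sigma(f(X))$-measurable members of $\cH$ are the affine functions of $f$.
\end{proposition}

\begin{proof}
The members of $\cH$ extend holomorphically to the points $x+iy$ with $y\in\R^p$ in the first case, and with $|y|<1/2$ in the second. Consider such $y$ with $y_1=0$, and put $\Lambda_n(y)=\int\xi_1^{2n}e^{2y\T\xi}\rho(\xi)\,d\xi$. For $n\ge1$,
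\begin{equation}\label{eq:growth}
|\partial_1^nh(iy)|\le\Lambda_n(y)^{1/2}\|h\|,\qquad h\in\cH .
\end{equation}
Differentiating the explicit formulas for $\Lambda$ gives $\Lambda_1^n/\Lambda_n=c_n\Lambda^{n-1}$ with $c_n>0$. This ratio is unbounded for each $n\ge2$.

On the subspace of $\cH_0$ consisting of functions odd in $x_1$, the functional $f\mapsto\partial_1f(iy)$ has norm at least $\Lambda_1(y)^{1/2}/2$, because its complex representer is odd in $x_1$. By the uniform boundedness principle, a generic $f$ in this subspace satisfies
\begin{equation}\label{eq:unbounded}
\sup_y|\partial_1f(iy)|^n/\Lambda_n(y)^{1/2}=\infty\qquad\text{for every }n\ge2 .
\end{equation}

Fix such an $f$. By analyticity, $\partial_1f\ne0$ at some real point of the hyperplane $\{x_1=0\}$. Near that point, $(f,x_2,\dots,x_p)$ are analytic coordinates. So a $\sigma(f(X))$-measurable $h\in\cH$ has a local expansion $h=\sum_na_nf^n$. Suppose $a_n\ne0$ for some $n\geq2$, and take the least such $n$. Since $f$ vanishes on the hyperplane,
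\[
\partial_1^n(h-a_0-a_1f)=n!\,a_n(\partial_1f)^n
\]
on an open piece of it. By analytic continuation this holds at all the points $iy$, contradicting \eqref{eq:growth} and \eqref{eq:unbounded}. Thus $h=a_0+a_1f$ locally, and hence everywhere.
\end{proof}

In general, however, the tensor powers cannot be dropped. There is an exception on the boundary in Corollary \ref{cor:kernels}.

\begin{proposition}\label{prop:dirichlet}
Let $p=1$ and $\rho(\xi)\propto(1+|\xi|)^{-1}e^{-2|\xi|}$. Then $\cH$ is not an algebra, but it is strongly relatively universal for all its internal $\sigma$-fields.
\end{proposition}

\begin{proof}
The first claim is part of Corollary \ref{cor:kernels}. By the Paley--Wiener and Plancherel theorems, the complexification of $\cH_0$ consists of the holomorphic functions on the strip $S=\{|\im z|<1\}$ with $\iint_S(|h|^2+|h'|^2)<\infty$. Hence the members of $\cH$ that are bounded on $S$ form an algebra $\cH_b$.

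Let $f\in\cH$. The set $f(S)$ has area at most $\iint_S|f'|^2<\infty$. Choose a compact, totally disconnected set $E\subset\C$ of positive area that misses $f(S)\cup\R$. Its complement is connected and dense. Let $\mathcal L$ be the class of bounded Lipschitz functions on $\C$ that are holomorphic off $E$. By the theorem of \citet{uy}, for any compact set of positive area this class contains a nonconstant function $\psi$.

The class $\mathcal L$ separates the points of $\R$. Indeed, if $a\neq b$ are real and $k$ is the order of the zero of $\psi-\psi(a)$ at $a$, then
\[
\zeta\mapsto(\zeta-b)\,\frac{\psi(\zeta)-\psi(a)}{(\zeta-a)^k}
\]
belongs to $\mathcal L$, and vanishes at $b$ but not at $a$.

For $\chi\in\mathcal L$, the function $\chi\circ f$ is bounded and holomorphic on $S$. By the Lipschitz bound, its real and imaginary parts on $\R$ belong to $\cH_b$. The Stone--Weierstrass theorem now shows that $f$ is a uniform limit on $\R$ of $\sigma(f(X))$-measurable members of $\cH_b$. Consequently, if $\cG$ is generated by $\cA\subseteq\cH$, every polynomial in members of $\cA$ is a uniform limit of $\cG$-measurable members of $\cH_b$. These polynomials are dense in $L_2(P_X)_\cG$.
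\end{proof}

\subsection{Fisher consistency in the RKHS norm}

Proposition \ref{prop:reg} gives denseness of $\ran R_{XY}$ in the norm of $L_2$. Theorems 3 and 4 of \citet{lja} assert more: if $\cG_{Y|X}$ is complete, then the closure of $\ran R_{XY}$ in $\cH_X$ contains $(\cH_X)_{\cG_{Y|X}}$. Completeness means that a square-integrable $\cG_{Y|X}$-measurable variable is constant whenever its conditional mean given $Y$ is constant. This stronger assertion is false, even for an algebra.

Let $X$ be standard normal and $\rho(\xi)\propto(1+\xi^2)^{-2}$, so that $\cH_X=\cH_0$ is the Sobolev space $H^2(\R)$. Use a Gaussian response kernel, and put
\[
h(x)=xe^{-x^2},\qquad Y=h(X)^3+\varepsilon,
\]
with independent standard normal $\varepsilon$. Both RKHSs are dense in their $L_2$ spaces, and both covariance operators are compact and injective. By Proposition \ref{prop:reg}, $R_{XY}$ exists and is compact, and $\cG_{Y|X}=\sigma(h(X))$. The proof of its second part shows that this $\sigma$-field is complete. So all the hypotheses of those theorems hold.

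Every member of $\ran R_{XY}$ is a smooth function of $h^3$, and thus has derivative zero at the origin. Evaluation of the derivative is continuous on $H^2(\R)$, and $h'(0)=1$. Therefore $h$ belongs to $(\cH_X)_{\cG_{Y|X}}$ but not to the closure of $\ran R_{XY}$. The example does not contradict the conclusion of \citet{lja} that the range generates $\cG_{Y|X}$.

\section{Conclusion}\label{sec:con}

Universality of a kernel guarantees neither strong relative universality nor the existence of the regression operator, even when the sufficient predictor lies in the RKHS and the noise is normal. For kernels satisfying Assumption \ref{as:kernel}, the missing condition can be stated exactly:
\begin{quote}
\emph{Strong relative universality holds for all internal $\sigma$-fields of all tensor powers if and only if the RKHS is closed under multiplication. In that case the regression operator exists for every sufficient predictor in the normal-noise model. Otherwise, for every nowhere affine link, it exists only for a meagre set of sufficient predictors.}
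\end{quote}
Thus the assertion of \citet{li} is correct for the Laplace and Mat\'ern kernels on the internal $\sigma$-fields, which are the ones the theory uses. It is incorrect there for the Gaussian kernel.

The proof of necessity has three steps. Subtracting two frequencies from the same narrow cone cannot produce a larger one, so certain products stay in the RKHS for every kernel in our class. These products suffice to complete any function to a map into a sphere. Averaging over rotations of the sphere then extracts the square of the function from a nonlinear link.

Two questions remain open. We do not know whether Theorem \ref{thm:main} holds for all translation-invariant kernels; monotonicity of $\rho$ is essential to our proof of Lemma \ref{lem:sphere}. Nor do we have a general criterion for statement 2 with $m=1$ alone. Propositions \ref{prop:ru} and \ref{prop:plain} decide it for the standard kernels when $p\ge2$, and Proposition \ref{prop:dirichlet} shows that it is strictly weaker than the algebra property.

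\begin{thebibliography}{99}

\bibitem[Bourdaud et al.(2003)]{brs}
G. Bourdaud, M. Reissig and W. Sickel. Hyperbolic equations, function spaces with exponential weights and Nemytskij operators. \emph{Ann. Mat. Pura Appl.}, 182:409--455, 2003.

\bibitem[Choi et al.(2026)]{ctl}
C. F. Choi, Y. Tang and B. Li. On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606, 2026.

\bibitem[de Leeuw and Katznelson(1963)]{dk}
K. de Leeuw and Y. Katznelson. Functions that operate on non-self-adjoint algebras. \emph{J. Analyse Math.}, 11:207--219, 1963.

\bibitem[Diestel and Uhl(1977)]{du}
J. Diestel and J. J. Uhl. \emph{Vector Measures}. American Mathematical Society, 1977.

\bibitem[Feichtinger(1979)]{fei}
H. G. Feichtinger. Gewichtsfunktionen auf lokalkompakten Gruppen. \emph{Sitzungsber. \"Osterr. Akad. Wiss.}, 188:451--471, 1979.

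\bibitem[Giannakis and Montgomery(2025)]{gm}
D. Giannakis and M. Montgomery. An algebra structure for reproducing kernel Hilbert spaces. \emph{Banach J. Math. Anal.}, 19, 2025.

\bibitem[Karvonen and Oates(2026)]{ko}
T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem[Klebanov et al.(2020)]{kss}
I. Klebanov, I. Schuster and T. J. Sullivan. A rigorous theory of conditional mean embeddings. \emph{SIAM J. Math. Data Sci.}, 2:583--606, 2020.

\bibitem[Lee et al.(2013)]{llc}
K.-Y. Lee, B. Li and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.}, 41:221--249, 2013.

\bibitem[Li(2018)]{li}
B. Li. \emph{Sufficient Dimension Reduction: Methods and Applications with R}. CRC Press, 2018.

\bibitem[Li, Jones and Artemiou(2025)]{lja}
B. Li, B. Jones and A. Artemiou. On relative universality, regression operator, and conditional independence. arXiv preprint, April 2025.

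\bibitem[Li and Song(2017)]{ls}
B. Li and J. Song. Nonlinear sufficient dimension reduction for functional data. \emph{Ann. Statist.}, 45:1059--1095, 2017.

\bibitem[Park and Muandet(2020)]{pm}
J. Park and K. Muandet. A measure-theoretic approach to kernel conditional mean embeddings. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Schoenberg(1938)]{sch}
I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841, 1938.

\bibitem[Sch\"olpple and Steinwart(2023)]{ss}
M. Sch\"olpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711, 2023.

\bibitem[Seever(1968)]{see}
G. L. Seever. Measures on $F$-spaces. \emph{Trans. Amer. Math. Soc.}, 133:267--280, 1968.

\bibitem[Sriperumbudur et al.(2011)]{sfl}
B. K. Sriperumbudur, K. Fukumizu and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.}, 12:2389--2410, 2011.

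\bibitem[Uy(1979)]{uy}
N. X. Uy. Removable sets of analytic functions satisfying a Lipschitz condition. \emph{Ark. Mat.}, 17:19--27, 1979.

\end{thebibliography}

\end{document}
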